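\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Onll}{\hat\Omega_{\mathrm{NLL}}}
\newcommand{\Oinf}{\hat\Omega_{\mathrm{infl}}}
\newcommand{\Oref}{\hat\Omega_{\mathrm{refit}}}

\begin{document}

\title{Sharp Excess Risk of Linear Discriminant Analysis\\ with a Learned Precision Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear discriminant analysis (LDA) with known class means and priors has one unknown, the shared precision matrix. When this matrix is a multiple of the identity plus a term of rank $d$, Shen and Dong bounded the excess misclassification risk of their method, LDA-GO, by $\mathcal{O}_P(pd/n)$ for $n$ observations in dimension $p$. We improve the rate to $p\sqrt{\min(d,\log K)}/n$, where $K$ is the number of classes, and prove a matching minimax lower bound. The upper bounds are attained by two simple modifications of the likelihood estimator. They hold in expectation at every sample size, with absolute constants and no conditions on the class means, the priors, or the condition number. The $\sqrt{\log K}$ bound holds for every covariance matrix. The $\sqrt d$ bound holds unless an eigenvalue of the low-rank term lies in an explicit window around $\sqrt{p/n}$. For a correctly specified rank and means in general position, the unmodified likelihood minimizer of LDA-GO attains the improved rate asymptotically.
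\end{abstract}

\section{Introduction}

Linear discriminant analysis goes back to \citet{fisher}. For Gaussian classes with a common covariance matrix, the Bayes rule picks the class mean closest in Mahalanobis distance, after an adjustment for the priors. In practice the precision matrix defining this distance is learned from data, and the resulting increase in error is the excess risk.

\citet{shendong} proposed LDA with gradient optimization (LDA-GO), which fits a precision matrix $LL^\top+\sigma^2I$ with $L\in\R^{p\times d}$. Their Theorem~4 states that, with known means and a correctly specified model, the excess risk is $\mathcal O_P(pd/n)$. This rate counts the entries of $L$, and its constant depends on the curvature of the risk, hence on the number and arrangement of the classes. It leaves open whether each parameter really costs $1/n$, and what happens when there are many classes, some of them close together or rare.

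Our starting point is a monotonicity property. Adding the test residual to the training sample can only decrease the inverse scatter matrix. In suitable coordinates, a smaller precision matrix gives a smaller region of correct classification, simultaneously for all classes. The out-of-sample error can therefore be compared with an in-sample error without summing over pairs of classes. We deduce that learning the entire covariance matrix costs no more than inflating the noise by a factor $1+\mathcal O(p/n)$, plus an additive $\mathcal O(p/n)$.

Developing this argument gives the rate
\[
\frac{p\sqrt{\min(d,\log K)}}{n}.
\]
It improves on $pd/n$ by a factor of at least $\sqrt d$, and by a factor of order $d$ when $K$ is bounded. We show that no classifier does better. This determines the minimax risk of the whole low-rank model whenever $K\le e^d$, and of the unrestricted model for every $K$. In the remaining case it determines the minimax risk once a window of eigenvalues is excluded.

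Section~2 gives the background and Section~3 defines the estimators. Section~4 states the results, and Section~5 concludes. All proofs are in the appendix.

\section{Background}

\subsection{Linear Discriminant Analysis}

Let $Y\in\{1,\dots,K\}$, $K\ge2$, have probabilities $\pi_k>0$. Let $X=\mu_Y+Z\in\R^p$, where $Z\sim\N(0,\Sigma_0)$ is independent of $Y$ and $\Sigma_0\succ0$. The means are known, as in Theorem~4 of \citet{shendong}, and so are the priors, as in its proof. An i.i.d.\ sample $\{(x_i,y_i)\}_{i=1}^n$ then provides the residuals $z_i=x_i-\mu_{y_i}$ and their covariance $S=n^{-1}\sum_iz_iz_i^\top$.

A precision matrix $\Omega\succ0$ defines the classifier
\[
g_\Omega(x)=\arg\max_k\Big\{\log\pi_k-\tfrac12(x-\mu_k)^\top\Omega(x-\mu_k)\Big\},
\]
with ties going to the smallest index. Write $\Risk(g,\Sigma)$ for the error probability of a classifier $g$ when the noise covariance is $\Sigma$, and $\Risk^*(\Sigma)=\Risk(g_{\Sigma^{-1}},\Sigma)$ for the Bayes error. The excess risk is
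\[
\Ex(g,\Sigma)=\Risk(g,\Sigma)-\Risk^*(\Sigma),\qquad \Ex(\Omega)=\Ex(g_\Omega,\Sigma_0).
\]
The low-rank model is
\begin{equation}\label{eq:model}
\Sigma_0^{-1}=\sigma^2(I+\Theta),\qquad \Theta\succeq0,\quad\operatorname{rank}(\Theta)\le d,
\end{equation}
with $\sigma>0$ and $1\le d\le p$ given. We call the nonzero eigenvalues $\theta_i$ of $\Theta$ the \emph{spikes}.

\subsection{Related Results}

\textbf{A fixed number of classes.} For two classes, an excess risk of order $p/n$ is classical \citep{efron}. For a single known signal, \citet{rmb} showed that estimating the covariance multiplies the signal-to-noise ratio by about $1-p/n$. Theorem~\ref{thm:inflate} is a counterpart of their result for arbitrarily many signals. \citet{schervish} expanded the error rates for a fixed collection of Gaussian populations, and \citet{sm} use a quadratic approximation of the multiclass excess risk. Our Lemma~\ref{lem:local} is an expansion of this familiar kind. \citet{caizhang} obtained minimax rates for sparse LDA, with an extension to several classes.

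\textbf{A growing number of classes.} \citet{bw} and \citet{blw} bound the excess risk with polynomial dependence on $K$. The fast rates in the latter paper assume comparable priors and comparable pairwise distances. These authors also estimate the means, which is a harder problem. We isolate the cost of the covariance, and need neither assumption.

\textbf{Learned decoders.} In communication terms, the means form a codebook and $g_\Omega$ is a decoder. \citet{weinberger} and \citet{tsvieli} learn $\Omega$ from noise samples and prove distribution-free generalization bounds, which decay more slowly than $1/n$. \citet{loyka} bound the derivative of the Bayes error with respect to the noise level in terms of the dimension. We also need a bound in terms of $\log K$.

\textbf{Leave-one-out arguments.} Adding the test point to the sample and using exchangeability is a standard device; see \citet{be} and \citet{mg}. What we add is a way to control its effect on the zero-one loss, uniformly over the classes.

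\section{Method}

We study three estimators based on the Gaussian negative log-likelihood (NLL). If a required inverse does not exist, the estimator is set to $I$.

\subsection{The Likelihood Minimizer}

Let $\Onll$ be a global minimizer of $\tr(S\Omega)-\log\det\Omega$ over $\Omega=LL^\top+\sigma^2I$, $L\in\R^{p\times d}$. This is the estimator in Theorem~4 of \citet{shendong} when the loss is the NLL. Let $(\lambda_i,u_i)$ be the eigenpairs of $S$ in increasing order. Von Neumann's trace inequality gives
\begin{equation}\label{eq:mle}
\Onll=\sigma^2I+\sum_{i\le d}(\lambda_i^{-1}-\sigma^2)_+\,u_iu_i^\top ,
\end{equation}
as in the minor component analysis of \citet{wa}.

\subsection{Covariance Inflation}

Without a rank constraint, we use
\[
\Oinf=\tau_n^{-2}\,\frac{n+1}{n}\,S^{-1},\qquad \tau_n=1+\frac{16p}{n}.
\]
With equal priors the scalar has no effect, so the classifier is classical LDA with known means. This is also the NLL minimizer for $d=p$ and $\sigma=0$.

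\subsection{Subspace Refitting}

Let $U\in\R^{p\times d}$ hold the eigenvectors for the $d$ smallest eigenvalues of the covariance of the first $\lfloor n/2\rfloor$ residuals. Complete it to an orthogonal matrix $(U,U_\perp)$. For the other $m=\lceil n/2\rceil$ residuals, put
\[
a_i=U^\top z_i,\qquad b_i=U_\perp^\top z_i,\qquad W=\sum_ia_ia_i^\top,\qquad\hat\beta=\sum_ib_ia_i^\top W^{-1}.
\]
Define $\Oref$ by its quadratic form:
\begin{equation}\label{eq:refit}
z^\top\Oref z=(m+1)\,a^\top W^{-1}a+\sigma^2|b-\hat\beta a|^2,\qquad a=U^\top z,\quad b=U_\perp^\top z.
\end{equation}
Given $U$, this is one least squares fit. It costs $\mathcal O(npd)$, because $U_\perp$ enters only through $I-UU^\top$.

\section{Theoretical Analysis}

Below, $C$ and $c$ are positive absolute constants whose values may change. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The means and priors are arbitrary unless stated otherwise. Let $r$ be the dimension of the affine hull of the means, and let $h(\pi)=-\sum_k\pi_k\log\pi_k\le\log K$.

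\begin{theorem}[Noise Inflation]\label{thm:inflate}
For every $\Sigma_0\succ0$ and $n\ge1$,
\begin{equation}\label{eq:inflate}
\E\,\Risk(g_{\Oinf},\Sigma_0)\le\Risk^*(\tau_n^2\Sigma_0)+\frac{Cp}{n}.
\end{equation}
Moreover,
\begin{equation}\label{eq:entropy}
\E\,\Ex(\Oinf)\le\frac{Cp}{n}\Big(1+\sqrt{\min\{r,h(\pi)\}}\Big)\le\frac{Cp\sqrt{\min(p,\log K)}}{n}.
\end{equation}
\end{theorem}

Thus all $p(p+1)/2$ parameters together cost at most $Cp\sqrt{\log K}/n$. To benefit from the rank constraint, we must also control the error in the subspace $U$. The next result does so with a constant that does not depend on the classes.

\begin{theorem}[Quadratic Stability]\label{thm:quad}
Let $\Sigma,\Sigma'\succ0$, and suppose $E=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}-I$ has rank at most $d$ and $\|E\|\le1/2$. Then every classifier $g$ satisfies
\[
\Ex(g,\Sigma')\le2\,\Ex(g,\Sigma)+Cd\|E\|^2.
\]
\end{theorem}

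\begin{theorem}[Low-Rank Excess Risk Bound]\label{thm:rank}
Assume \eqref{eq:model}, and let $\omega=\max_i\min\{\theta_i,\,p/(n\theta_i)\}$, with $\omega=0$ if $\Theta=0$. For every $n\ge1$,
\[
\E\,\Ex(\Oref)\le C\Big(\frac{p\sqrt d}{n}+d\omega^2\Big).
\]
\end{theorem}

Since $\omega^2\le p/n$, this bound never exceeds $Cpd/n$. The expected excess risk is at most $Cp\sqrt d/n$ whenever no spike lies in the window
\begin{equation}\label{eq:window}
d^{-1/4}\sqrt{p/n}\;<\;\theta\;<\;\min\big\{1,\ d^{1/4}\sqrt{p/n}\big\}.
\end{equation}
Indeed, either $p\sqrt d/n>1$ and there is nothing to prove, or $d\omega^2\le p\sqrt d/n$. Every fixed model satisfying \eqref{eq:model} avoids the window for all large $n$, even if its rank is below $d$.

These rates cannot be improved. For a set $\mathcal S$ of covariance matrices, let
\[
M(\mathcal S)=\sup_{\mu,\pi}\ \inf_{\hat g}\ \sup_{\Sigma_0\in\mathcal S}\E\,\Ex(\hat g,\Sigma_0),
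\]
where $\hat g$ is any classifier built from the sample, the means and the priors. Let $\mathcal S_d$ be the set defined by \eqref{eq:model}, and let $\mathcal S_d^\circ$ be its subset with no spike in \eqref{eq:window}.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
Let $p\ge3$, $1\le d\le p$, $K\ge2$ and $n\ge1$, and put
\[
\Delta_n=\min\Big\{1,\ \frac{p\sqrt{\min(d,\log K)}}{n}\Big\}.
\]
Then $c\Delta_n\le M(\mathcal S_d^\circ)\le C\Delta_n$. If $d\ge\min(p,\log K)$, the same two bounds hold for $\mathcal S_d$ and for the set of all covariance matrices. The lower bound already holds with equal priors and all spikes at least $1$.
\end{theorem}

In particular, $n\gg p$ does not ensure a vanishing excess risk when $d$ and $K$ both grow. Finally, the improvement applies to the likelihood minimizer itself.

\begin{theorem}[Excess Risk of LDA-GO]\label{thm:ldago}
Fix a model \eqref{eq:model} with $\operatorname{rank}(\Theta)=d$ and with distinct means, no three of them collinear. As $n\to\infty$, $n\,\Ex(\Onll)$ converges in distribution to a random variable with mean at most $Cp\sqrt{\min(d,\log K)}$.
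\end{theorem}

\section{Conclusion}

Counting parameters overstates the cost of learning a precision matrix for classification. The rate $pd/n$ can be replaced by $p\sqrt{\min(d,\log K)}/n$, with a matching lower bound. In the worst case over the means, the rank constraint improves the order of the risk only when $d$ is small compared with $\log K$.

Three questions remain. First, if $d\ll\min(p,\log K)$ and spikes in the window \eqref{eq:window} are allowed, our bounds do not match. Up to constants and truncation at one, they place $M(\mathcal S_d)$ between $p\sqrt d/n$ and $p\min(d,\sqrt p,\sqrt{\log K})/n$. Second, our upper bounds concern the likelihood, and we claim none for the cross-entropy path of LDA-GO. Third, we have not included the cost of estimating the means and priors.

\begin{thebibliography}{99}\small
\bibitem[Ball(1993)]{ball} Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.}, 10:411--420.
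\bibitem[Bhatia(1997)]{bhatia} Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.
\bibitem[Bing et~al.(2024)]{blw} Bing, X., Li, B., and Wegkamp, M. (2024). A new regression lens on multi-class classification. arXiv:2402.14260, revised 2026.
\bibitem[Bing and Wegkamp(2023)]{bw} Bing, X. and Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. \emph{Ann. Statist.}, 51.
\bibitem[Bousquet and Elisseeff(2002)]{be} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{J. Mach. Learn. Res.}, 2:499--526.
\bibitem[Brascamp and Lieb(1976)]{bl} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22:366--389.
\bibitem[Cai and Zhang(2019)]{caizhang} Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. \emph{J. R. Stat. Soc. B}, 81:675--705.
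\bibitem[Davidson and Szarek(2001)]{ds} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.
\bibitem[Diaconis and Freedman(1987)]{df} Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23:397--423.
\bibitem[Efron(1975)]{efron} Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.}, 70:892--898.
\bibitem[Fisher(1936)]{fisher} Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. \emph{Ann. Eugenics}, 7:179--188.
\bibitem[Gross(1975)]{gross} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083.
\bibitem[Guo et~al.(2005)]{gsv} Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51:1261--1282.
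\bibitem[Loyka et~al.(2010)]{loyka} Loyka, S., Kostina, V., and Gagnon, F. (2010). Error rates of the maximum-likelihood detector for arbitrary constellations: convex/concave behavior and applications. \emph{IEEE Trans. Inf. Theory}, 56(4).
\bibitem[Mourtada and Ga\"iffas(2022)]{mg} Mourtada, J. and Ga\"iffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{J. Mach. Learn. Res.}, 23.
\bibitem[Reed et~al.(1974)]{rmb} Reed, I. S., Mallett, J. D., and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. \emph{IEEE Trans. Aerosp. Electron. Syst.}, 10:853--863.
\bibitem[Schervish(1981)]{schervish} Schervish, M. J. (1981). Asymptotic expansions for the means and variances of error rates. \emph{Biometrika}, 68:295--299.
\bibitem[Setoudehtazang and McLachlan(2026)]{sm} Setoudehtazang, F. and McLachlan, G. J. (2026). Informative label missingness in multiclass classification: information geometry and excess risk. arXiv:2608.30561.
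\bibitem[Shannon(1957)]{shannon} Shannon, C. E. (1957). Certain results in coding theory for noisy channels. \emph{Inform. Control}, 1:6--25.
\bibitem[Shen and Dong(2025)]{shendong} Shen, C. and Dong, Y. (2025). Linear discriminant analysis with gradient optimization. arXiv:2506.06845.
\bibitem[Tsvieli and Weinberger(2022)]{tsvieli} Tsvieli, A. and Weinberger, N. (2022). Learning maximum margin channel decoders. arXiv:2203.06615.
\bibitem[Verd\'u and Han(1994)]{vh} Verd\'u, S. and Han, T. S. (1994). A general formula for channel capacity. \emph{IEEE Trans. Inf. Theory}, 40:1147--1157.
\bibitem[Weinberger(2021)]{weinberger} Weinberger, N. (2021). Generalization bounds and algorithms for learning to communicate over additive noise channels. arXiv:2111.08253.
\bibitem[Williams and Agakov(2002)]{wa} Williams, C. K. I. and Agakov, F. V. (2002). Products of Gaussians and probabilistic minor component analysis. \emph{Neural Comput.}, 14:1169--1182.
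\end{thebibliography}

\newpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}

\subsection{Preliminaries}

Write $A(g,\Sigma)=1-\Risk(g,\Sigma)$ and $V(\Sigma)=1-\Risk^*(\Sigma)$ for the accuracies. They are unchanged by an invertible linear change of coordinates applied to the data, the means and the classifier. Let $\phi$ and $\gamma$ be the standard Gaussian density and measure, and let $\chi_m$ be the density of the norm of a standard Gaussian vector in $\R^m$.

Put $v_{kj}=\mu_j-\mu_k$ and
\[
P_k(\Omega)=\big\{w:\ v_{kj}^\top w\le\tfrac12v_{kj}^\top\Omega v_{kj}+\log(\pi_k/\pi_j)\ \text{ for all }j\big\}.
\]
Class $k$ maximizes the score of $g_\Omega$ at $\mu_k+z$ exactly when $\Omega z\in P_k(\Omega)$. Among classes sharing a mean, only the first one of largest prior can be predicted. Let $\mathcal K$ be the set of these representatives, and define
\[
H(w,\Omega)=\sum_{k\in\mathcal K}\pi_k\mathbf 1\{w\in P_k(\Omega)\}\in[0,1].
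\]
Ties between representatives have measure zero. Hence, for $Z\sim\N(0,\Sigma)$,
\begin{equation}\label{eq:H}
A(g_\Omega,\Sigma)=\E H(\Omega Z,\Omega),\qquad\text{and}\qquad H(w,\Omega')\le H(w,\Omega)\ \text{ if }\ \Omega'\preceq\Omega.
\end{equation}

Distances between laws are in total variation. Changing the noise law changes the accuracy of any classifier, and the Bayes accuracy, by at most this distance. We use three standard facts.
\begin{itemize}
\item[(G1)] The distance between $\N(0,\Sigma)$ and $\N(0,\Sigma')$ is at most $C\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$. This follows from Pinsker's inequality.
\item[(G2)] For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep{ds}.
\item[(G3)] Let $a_1,\dots,a_N$ be i.i.d.\ nondegenerate centered Gaussian vectors in $\R^k$, with $N\ge8k$. Given $W_+=\sum_ia_ia_i^\top$, the law of $a_N$ is within $Ck/N$ of $\N(0,W_+/N)$.
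\end{itemize}
For (G3), rotation invariance shows that, given $W_+$, the vector $W_+^{-1/2}a_N$ is distributed as $k$ coordinates of a uniform unit vector in $\R^N$. That law is within $2(k+3)/(N-k-3)$ of $\N(0,I/N)$ \citep{df}.

\subsection{Proof of Theorem~\ref{thm:inflate}}

\begin{proof}
We may take $\Sigma_0=I$. We may also assume $n\ge16p$, since the bounds are trivial otherwise. Let $Z$ be the test residual, and put $\tau=\tau_n$, $N=n+1$, $W=nS$ and $W_+=W+ZZ^\top$. The estimator is $\hat\Omega=\tau^{-2}NW^{-1}$. Let $\Omega_+=\tau^{-2}NW_+^{-1}$.

\emph{In-sample accuracy.} By (G3), the law of $\tau Z$ given $W_+$ is within $\varepsilon=Cp/n$ of $\N(0,\Omega_+^{-1})$. If $g$ is the Bayes rule for the covariance $\tau^2I$, then
\begin{align*}
\E[H(\tau\Omega_+Z,\Omega_+)\mid W_+]&\ge V(\Omega_+^{-1})-\varepsilon\ge A(g,\Omega_+^{-1})-\varepsilon\\
&\ge P\{g(\mu_Y+\tau Z)=Y\mid W_+\}-2\varepsilon.
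\end{align*}
The last probability has expectation $V(\tau^2I)$.

\emph{Monotonicity.} Let $\ell=Z^\top W^{-1}Z$ and $t=\tau/(1+\ell)$. We have $\Omega_+\preceq\hat\Omega$, and the Sherman--Morrison formula gives $\tau\Omega_+Z=t\hat\Omega Z$. By \eqref{eq:H},
\begin{equation}\label{eq:radial}
\E H(t\hat\Omega Z,\hat\Omega)\ge V(\tau^2I)-Cp/n.
\end{equation}

\emph{Removing the factor $t$.} By (G2), $W\succeq(n/4)I$ except with probability $C/n$. Fix such a $W$. We claim that every closed convex set $D$ satisfies
\begin{equation}\label{eq:claim}
P(tZ\in D,\ Z\notin D)\le Cp/n.
\end{equation}
Applying this to $D=\hat\Omega^{-1}P_k(\hat\Omega)$ and averaging with weights $\pi_k$ turns \eqref{eq:radial} into \eqref{eq:inflate}.

Consider first the part of the event where $t\ge1$. The set $D'=\bigcup_{s\ge1}sD$ is convex, and $D'\subset\tau^{-1}D'$. We have $\tau Z\in D'$. Also $Z\notin D'$, since otherwise $Z$ would lie between two points of $D$. This part therefore has probability at most $\gamma(\tau^{-1}D')-\gamma(D')$.

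A standard Gaussian conditioned on a convex set $B$ of positive measure has covariance at most $I$ \citep{bl}. Its mean $\bar z$ satisfies $\gamma(B)|\bar z|^2\le1$ by Cauchy--Schwarz. Thus $\int_B(p-|z|^2)\,d\gamma\ge-1$ for all convex $B$, and
\[
s\frac{d}{ds}\gamma(sD')=\int_{sD'}(p-|z|^2)\,d\gamma\ge-1.
\]
Integrating gives $\gamma(\tau^{-1}D')-\gamma(D')\le\log\tau\le16p/n$.

Now consider $t<1$. Then $16p/n<\ell\le4|Z|^2/n$, so $|Z|^2>4p$. Discard the event $|Z|^2>n/4$, which has probability at most $4p/n$, so that $\ell\le1$ and $t\ge1/2$. Condition on the direction of $Z$, and let $\rho_0$ be the supremum of the radii of points of $D$ on that ray. By convexity, $t|Z|\le\rho_0\le|Z|$. Therefore
\[
0\le|Z|-\rho_0\le\ell|Z|\le4|Z|^3/n\le32\rho_0^3/n.
\]
The conditional probability is at most $(32/n)\sup_{\rho^2\ge4p}\rho^3\chi_p(\rho)$. The supremum equals $4(2p)^{p/2+1}e^{-2p}/\Gamma(p/2)$, which is bounded in $p$ by Stirling's formula. This proves \eqref{eq:claim}.

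\emph{Sensitivity of the Bayes error.} It remains to bound $V(I)-V(\tau^2I)$. For isotropic noise, the projection onto the span of the $v_{kj}$ is sufficient. So (G1) in dimension $r$ gives the bound $C\sqrt r\,p/n$. To finish, we show that the function $s\mapsto V(sI)$, which is locally Lipschitz by (G1), satisfies
\begin{equation}\label{eq:deriv}
\Big|s\frac{d}{ds}V(sI)\Big|\le\sqrt{h(\pi)}
\end{equation}
wherever it is differentiable. After rescaling the means, it suffices to treat $s=1$.

Let $g=g_I$ and $J=\mathbf 1\{g(X)=Y\}$. The smooth function $A(g,sI)$ touches $V(sI)$ from below at $s=1$, so the derivative equals $\frac12\E[J(|Z|^2-p)]$. Let $G$ be an independent standard Gaussian vector, and define
\[
m_0(x)=\E[\mu_Y\mid X+G=x],\qquad m(x)=\E\,m_0(x+G),\qquad \zeta=m(\mu_Y+Z)-\mu_Y.
\]
Given $Y$, $\zeta$ is a bounded smooth function of $Z$ with bounded derivatives. The function $F(x)=\max_k\pi_k\phi(x-\mu_k)$ is Lipschitz, has Gaussian tails, and satisfies $\nabla F=-(x-\mu_{g(x)})F$ almost everywhere. Hence $\int\dv\{F(x)(x-m(x))\}\,dx=0$. Since $X-m(X)=Z-\zeta$, this identity reads
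\[
\E[J(|Z|^2-p)]=\E[J(Z^\top\zeta-\dv\zeta)].
\]
Gaussian integration by parts gives
\[
\E(Z^\top\zeta-\dv\zeta)^2=\E|\zeta|^2+\E\tr\{(\nabla\zeta)^2\}\le\E\big[|\zeta|^2+\|\nabla\zeta\|_F^2\big].
\]
With $f=m_0(X+G)-\mu_Y$, we have $\zeta=\E_Gf$ and $\nabla\zeta=\E_G[fG^\top]$. By Bessel's inequality for the orthonormal system $1,G_1,\dots,G_p$, the right side is at most $\E|f|^2$.

Let $\mathrm{mmse}(u)$ be the minimum mean squared error for estimating $\mu_Y$ from $\sqrt u\,\mu_Y+Z$. It is nonincreasing, and $\E|f|^2=\mathrm{mmse}(1/2)$. The mutual information between $\mu_Y$ and this observation equals $\frac12\int_0^u\mathrm{mmse}$ \citep{gsv}, and it is at most $h(\pi)$. Thus $\E|f|^2\le4h(\pi)$. Cauchy--Schwarz gives \eqref{eq:deriv}, and integrating over $[1,\tau^2]$ completes the proof of \eqref{eq:entropy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quad}}

In the next two lemmas, the means are distinct and no three are collinear. Let $f_k(x)=\pi_k\phi(x-\mu_k)$, let $D_k=\{f_k=\max_jf_j\}$, and let $F_{kj}=D_k\cap D_j$. The hyperplanes $\{f_k=f_j\}$ and $\{f_k=f_i\}$ are not parallel for distinct $i,j,k$. Triple ties therefore have surface measure zero. For symmetric $E$, put
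\begin{gather*}
\xi_{kj}(x)=\tfrac12(x-\mu_k)^\top E(x-\mu_k)-\tfrac12(x-\mu_j)^\top E(x-\mu_j),\\
Q(E)=\sum_{k<j}\int_{F_{kj}}\frac{f_k\,\xi_{kj}^2}{2|v_{kj}|}\,dS,
\end{gather*}
where $dS$ is surface measure. Each $\xi_{kj}$ is affine in $x$, and $Q$ is a nonnegative quadratic form.

\begin{lemma}\label{lem:local}
Let $\Omega_s=I+sE_s$, where $s\to0$ and the symmetric matrices $E_s$ tend to $E$. Then both $s^{-2}\Ex(g_{\Omega_s},I)$ and $s^{-2}\Ex(g_I,\Omega_s^{-1})$ tend to $Q(E)$.
\end{lemma}

\begin{proof}
Since $Q(-E)=Q(E)$, assume $s>0$. Let $f_k^s$ be $\pi_k$ times the density of $\N(\mu_k,\Omega_s^{-1})$. The two excess risks are the sums over $k\ne j$ of the integrals of $f_k-f_j$ and of $f_j^s-f_k^s$, respectively, over $B_s=\{g_I=k,\ g_{\Omega_s}=j\}$.

Substitute $x=y-su\,v_{kj}/|v_{kj}|^2$, where $f_k(y)=f_j(y)$ and $u\in\R$. Then $\log(f_k/f_j)(x)=su$ and $dx=s|v_{kj}|^{-1}du\,dS(y)$. On $B_s$ we have $0\le u\le\xi^s_{kj}(x)$, where $\xi^s_{kj}$ is formed with $E_s$. As triple ties are null, the indicator of $B_s$ converges almost everywhere to that of $\{y\in F_{kj},\ 0<u<\xi_{kj}(y)\}$. The two integrands, divided by $s$, converge to $f_k(y)u$ and $f_k(y)(\xi_{kj}(y)-u)$.

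For small $s$, we have $u=\mathcal O(1+|y|)$ on $B_s$, so the Gaussian tails justify dominated convergence. Both limits equal $\int_{F_{kj}}f_k(\xi_{kj})_+^2/(2|v_{kj}|)\,dS$. Adding the terms $(k,j)$ and $(j,k)$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:Q}
$Q(E)\le C\operatorname{rank}(E)\,\|E\|^2$.
\end{lemma}

\begin{proof}
The positive and negative parts of $E$ are integrals over $[0,\|E\|]$ of spectral projections of rank at most $\operatorname{rank}(E)$. Since $\sqrt Q$ is a seminorm, it suffices to show $Q(\Pi)\le Cm$ for an orthogonal projection $\Pi$ of rank $m\ge1$.

Put $q_k=|\Pi(x-\mu_k)|^2-m$, so that $2\xi_{kj}=q_k-q_j$. A pair with $\Pi v_{kj}=0$ contributes nothing. For the other pairs, let $\rho_{kj}=(x-\mu_k)^\top\Pi v_{kj}/|\Pi v_{kj}|$. Then
\[
\rho_{kj}+\rho_{jk}=|\Pi v_{kj}|,\qquad q_k-q_j=\rho_{kj}^2-\rho_{jk}^2.
\]
If $|q_k|\ge|q_j|$, it follows that $|q_k-q_j|\le2|q_k|$ and $|\rho_{kj}-\rho_{jk}|\le2|\rho_{kj}|+\sqrt{2|q_k|}$. By symmetry, in all cases
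\[
(q_k-q_j)^2=|\Pi v_{kj}|\,|q_k-q_j|\,|\rho_{kj}-\rho_{jk}|\le4|\Pi v_{kj}|(\Psi_{kj}+\Psi_{jk}),
\]
where $\Psi_{kj}=|q_k||\rho_{kj}|+|q_k|^{3/2}$. Because $f_k=f_j$ on $F_{kj}$,
\[
Q(\Pi)\le\frac12\sum_k\sum_{j\ne k}\int_{F_{kj}}f_k\Psi_{kj}\frac{|\Pi v_{kj}|}{|v_{kj}|}\,dS.
\]

Slice $D_k$ by fixing $(I-\Pi)x$. Each slice is a convex polyhedron in $\R^m$, with outer normal $\Pi v_{kj}/|\Pi v_{kj}|$ on the slice of $F_{kj}$. By the coarea formula, $(|\Pi v_{kj}|/|v_{kj}|)\,dS$ is surface measure within the slice times Lebesgue measure in $(I-\Pi)x$. Integrating out the latter variable and using $\sum_k\pi_k=1$, we get
\begin{equation}\label{eq:slice}
Q(\Pi)\le\sup_D\int_{\partial D}\big(|q|\,|z^\top\nu|+|q|^{3/2}\big)\phi(z)\,dS,\qquad q=|z|^2-m.
\end{equation}
Here $D$ ranges over convex polyhedra in $\R^m$, and $\nu$ is the unit normal.

For any such $D$,
\[
\int_{\partial D}|z^\top\nu|\,\phi\,dS\le2\sup_\rho\rho\chi_m(\rho)\le C\sqrt m,\qquad \int_{\partial D}\phi\,dS\le4m^{1/4}.
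\]
The first bound follows by radial projection onto the sphere, since a ray crosses $\partial D$ transversally at most twice. The second is the theorem of \citet{ball}. By scaling, both hold up to constants for the centered Gaussian densities $\phi_\pm$ with precision $(1\pm\frac1{2\sqrt m})I$.

The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\phi_\pm/\phi\ge e^{-1/8}e^{\mp q/(4\sqrt m)}$. Hence $|q|^a\phi\le Cm^{a/2}(\phi_++\phi_-)$ for $a\in\{1,3/2\}$. The right side of \eqref{eq:slice} is therefore at most $C(m^{1/2}m^{1/2}+m^{3/4}m^{1/4})\le Cm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Take $\Sigma=I$ and $\Sigma_t=(I+tE)^{-1}$ for $|t|\le1$, so that $\Sigma'=\Sigma_1$. The second $t$-derivative of the density of $\N(0,\Sigma_t)$ has $L^1$ norm at most $\tr\{(\Sigma_tE)^2\}$. So for every classifier $g$,
\begin{equation}\label{eq:smooth}
\Big|\frac{d^2}{dt^2}A(g,\Sigma_t)\Big|\le4d\|E\|^2.
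\end{equation}
We claim that
\begin{equation}\label{eq:semiconcave}
V(\Sigma_1)+V(\Sigma_{-1})-2V(I)\le Cd\|E\|^2.
\end{equation}
The left side is continuous in the means. We may thus assume they are distinct with no three collinear, after adding an irrelevant coordinate if $p=1$.

Fix $|t|<1$, let $g_t$ be the Bayes rule for $\Sigma_t$, and write $V(\Sigma_{t+s})=A(g_t,\Sigma_{t+s})+\Ex(g_t,\Sigma_{t+s})$. After whitening by $\Sigma_t$, the direction of the perturbation is $\Sigma_t^{1/2}E\Sigma_t^{1/2}$, which has rank at most $d$ and norm at most $2\|E\|$. By \eqref{eq:smooth} and Lemmas~\ref{lem:local} and~\ref{lem:Q}, the second symmetric derivative of $V(\Sigma_t)$ exists and is at most $Cd\|E\|^2$. A continuous function with an everywhere nonpositive second symmetric derivative is concave. Applying this to $V(\Sigma_t)-Cd\|E\|^2t^2/2$ proves \eqref{eq:semiconcave}.

Together, \eqref{eq:smooth} and \eqref{eq:semiconcave} give $\Ex(g,\Sigma_1)+\Ex(g,\Sigma_{-1})\le2\Ex(g,I)+Cd\|E\|^2$. Since $\Ex(g,\Sigma_{-1})\ge0$, the theorem follows.
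\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{lemma}\label{lem:tv}
Let $G\sim\N(0,I_k)$.
\begin{itemize}
\item[(a)] If $\nu\ge14k$, the law with density $f(y)\propto(1+|y|^2/\nu)^{-\nu/2}$ on $\R^k$ is within $Ck^{3/2}/\nu$ of that of $G$.
\item[(b)] If $u:\R^k\to\R^k$ is smooth and compactly supported, with $\|\nabla u\|\le1/2$, the squared distance between the laws of $G+u(G)$ and $G$ is at most $\E[|u(G)|^2+\|\nabla u(G)\|_F^2]$.
\end{itemize}
\end{lemma}

\begin{proof}
By Pinsker's inequality, it suffices to bound the relative entropy with respect to $\gamma$.

(a) The logarithmic Sobolev inequality \citep{gross} bounds it by $\frac12\E_f|\nabla\log(f/\phi)|^2\le\E_f|y|^6/(2\nu^2)$. The density $f$ is that of $G\sqrt{\nu/T}$, where $T$ is an independent chi-squared variable with $\nu-k$ degrees of freedom. So $\E_f|y|^6\le k(k+2)(k+4)\nu^3/(\nu-k-6)^3\le Ck^3$.

(b) The map $x\mapsto x+u(x)$ is a diffeomorphism. The relative entropy is
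\[
\E\big[\tfrac12|u|^2+G^\top u-\log\det(I+\nabla u)\big].
\]
Now $\E\,G^\top u=\E\tr\nabla u$. The power series of the logarithm gives $|\tr M-\log\det(I+M)|\le\|M\|_F^2$ for $\|M\|\le1/2$.
\end{proof}

We first treat a fixed subspace. Adding the test point does not decrease the estimator \eqref{eq:refit} in the semidefinite order. We restore monotonicity by using a Student-type classifier in the in-sample step.

\begin{proposition}\label{prop:fixed}
Assume \eqref{eq:model}. Fix an orthogonal matrix $(U,U_\perp)$ with $U\in\R^{p\times d}$, and suppose $R=U_\perp^\top\Theta U_\perp$ has $\|R\|\le1/2$. The estimator $\hat\Omega$ in \eqref{eq:refit}, computed from $m$ residuals, satisfies
\[
\E\,\Ex(\hat\Omega)\le C\big(p\sqrt d/m+d\|R\|^2\big).
\]
\end{proposition}

\begin{proof}
Take $\sigma=1$, and put
\[
N=m+1,\qquad\kappa=\frac dp,\qquad\nu_1=\frac{N\kappa}{2},\qquad\nu_2=\frac{N}{2\kappa},\qquad\varepsilon=\frac{p\sqrt d}{N}.
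\]
We may assume $N\ge28p$. Given $a_i$, the vector $b_i$ is $\N(\beta a_i,\Gamma)$ for some matrix $\beta$, where $\Gamma=(I+R)^{-1}$. The estimator is equivariant under $(a,b)\mapsto(Ta,b-\beta a)$ for invertible $T$. So we may assume that the training residuals and the test residual $Z=(a,b)$ have covariance $\operatorname{diag}(I_d,\Gamma)$. If $d=p$, the second block is absent throughout.

Let $W_+$ and $\beta_+$ be the versions of $W$ and $\hat\beta$ that include $Z$. For $v=(v_1,v_2)$, define
\[
F_1(v)=Nv_1^\top W_+^{-1}v_1,\qquad F_2(v)=|v_2-\beta_+v_1|^2,\qquad \mathcal T(v)=\sum_{i=1}^2\frac{\nu_i}{2}\log\Big(1+\frac{F_i(v)}{\nu_i}\Big).
\]
Let $g_+(x)$ maximize $\log\pi_k-\mathcal T(x-\mu_k)$ over $k\in\mathcal K$.

\emph{In-sample accuracy.} Let $\Sigma_+^{-1}$ be the matrix of the quadratic form $F_1+F_2$. Let $\Sigma_+'^{-1}$ be obtained by adding $(v_2-\beta_+v_1)^\top R(v_2-\beta_+v_1)$ to this form. The rule $g_+$ is Bayes for the noise density proportional to $e^{-\mathcal T}$. By Lemma~\ref{lem:tv}(a), applied to each block, this law is within $C(d^{3/2}/\nu_1+p^{3/2}/\nu_2)\le C\varepsilon$ of $\N(0,\Sigma_+)$. Hence $\Ex(g_+,\Sigma_+)\le C\varepsilon$. As $R$ has rank at most $d$, Theorem~\ref{thm:quad} gives
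\[
\Ex(g_+,\Sigma_+')\le C(\varepsilon+d\|R\|^2).
\]

Condition on all $N$ first blocks. The law of $\beta_+$ then depends on them only through $W_+$. The least squares residual $b-\beta_+a$ is independent of $\beta_+$, with law $\N(0,(1-a^\top W_+^{-1}a)\Gamma)$. Also $\E[a^\top W_+^{-1}a\mid W_+]=d/N$. By (G3) and (G1), the law of $Z$ given $(W_+,\beta_+)$ is therefore within $C(d+d\sqrt p)/N\le C\varepsilon$ of $\N(0,\Sigma_+')$. Compare $g_+$ with the Bayes rule for $\Sigma_0$ under this conditional law, and take expectations. This gives
\begin{equation}\label{eq:insample}
P\{g_+(\mu_Y+Z)=Y\}\ge V(\Sigma_0)-C(\varepsilon+d\|R\|^2).
\end{equation}

\emph{Monotonicity.} Now condition on the training sample. Express all vectors, including the means, in the coordinates $(\sqrt NW^{-1/2}v_1,\ v_2-\hat\beta v_1)$, in which $\hat\Omega=I$. Write $Z=(Z_1,Z_2)$ and $\ell=|Z_1|^2/N$. The rank-one update formulas for $W^{-1}$ and $\hat\beta$ give
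\[
F_1(v)=|v_1|^2-\frac{(Z_1^\top v_1)^2}{N(1+\ell)},\qquad F_2(v)=\Big|v_2-\frac{Z_1^\top v_1}{N(1+\ell)}Z_2\Big|^2.
\]
In particular, $F_1(Z)=|Z_1|^2/(1+\ell)$ and $F_2(Z)=|Z_2|^2/(1+\ell)^2$.

Put $s_i=(1+F_i(Z)/\nu_i)^{-1}$, and let $\Omega'$ be the matrix of $s_1F_1+s_2F_2$. By concavity of the logarithm,
\[
\mathcal T(Z-v)-\mathcal T(Z)\le\tfrac12v^\top\Omega'v-v^\top\Omega'Z.
\]
Thus $g_+(\mu_k+Z)=k$ implies $\Omega'Z\in P_k(\Omega')$.

We next show that $\Omega'\preceq I$ when $|Z_1|^2\le\nu_1$. The inequality $s|x-y|^2\le|x|^2+\frac{s}{1-s}|y|^2$ for $0<s<1$, together with $4\nu_1\nu_2=N^2$, gives
\[
s_2F_2(v)\le|v_2|^2+\frac{\nu_2(Z_1^\top v_1)^2}{N^2}\le|v_2|^2+\frac{|Z_1|^2}{4\nu_1}|v_1|^2.
\]
This also holds when $Z_2=0$. On the other hand, $F_1(v)\le|v_1|^2$ and
\[
1-s_1=\frac{|Z_1|^2}{(1+\ell)\nu_1+|Z_1|^2}\ge\frac{|Z_1|^2}{4\nu_1}.
\]
So $\Omega'\preceq I$, and \eqref{eq:H} yields
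\begin{equation}\label{eq:compare}
\sum_k\pi_k\mathbf 1\{g_+(\mu_k+Z)=k\}\le H(\Omega'Z,I)\qquad\text{when }|Z_1|^2\le\nu_1.
\end{equation}

\emph{Removing the perturbation.} Let $\alpha=|Z_1|^2/\nu_1$ and $\rho=|Z_2|^2/N$. Direct calculation gives $\Omega'Z=(\lambda_1Z_1,\lambda_2Z_2)$, where
\begin{gather*}
\lambda_1=\frac{s_1}{1+\ell}-\frac{s_2\rho}{(1+\ell)^2},\qquad\lambda_2=\frac{s_2}{1+\ell},\\
\ell=\frac{\kappa\alpha}{2},\qquad\frac1{s_1}=1+\frac{\alpha}{1+\ell},\qquad\frac1{s_2}=1+\frac{2\kappa\rho}{(1+\ell)^2}.
\end{gather*}
As functions of $(\alpha,\rho)\in[0,1]^2$, both $\lambda_1-1$ and $(\lambda_2-1)/\kappa$ vanish at the origin and have gradients bounded by $C$. For the second, note that $\lambda_2$ depends only on $(\kappa\alpha,\kappa\rho)$.

Fix a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and evaluate it at $(\alpha+\rho)/c_0$, with $c_0\le1/2$ to be chosen. Multiply the two functions by it and call the products $\psi_1,\psi_2$. Then $|\psi_i|\le C(\alpha+\rho)$ and $|\nabla\psi_i|\le C$, with $C$ independent of $c_0$. The map $u(Z)=(\psi_1Z_1,\kappa\psi_2Z_2)$ has compact support, and
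\[
\Omega'Z=Z+u(Z)\qquad\text{when }\alpha+\rho\le c_0.
\]
The Jacobian of $u$ is $\operatorname{diag}(\psi_1I_d,\kappa\psi_2I_{p-d})$ plus four blocks of rank at most one. These blocks are bounded multiples of $Z_1Z_1^\top/\nu_1$, $Z_1Z_2^\top/N$, $Z_2Z_1^\top/N$ and $Z_2Z_2^\top/N$, each of norm at most $\alpha+\rho$. Since $\kappa^2p\le d$,
\[
\|\nabla u\|\le Cc_0,\qquad|u|^2+\|\nabla u\|_F^2\le C(\alpha+\rho)^2\big(d+|Z_1|^2+\kappa^2|Z_2|^2\big).
\]

Given $W$, we can write $\hat\beta=\Gamma^{1/2}GW^{-1/2}$ with a standard Gaussian matrix $G$. By (G2), except with probability $C/N$, we have $(N/2)I\preceq W\preceq2NI$ and $\|\hat\beta\|\le C$. For such a training sample, $Z=(\sqrt NW^{-1/2}a,\ b-\hat\beta a)$ is centered Gaussian with covariance between $cI$ and $CI$. Gaussian moment bounds and Markov's inequality then give
\[
\E\big[|u|^2+\|\nabla u\|_F^2\big]\le C\varepsilon^2,\qquad P(\alpha+\rho>c_0)\le\frac{Cp}{c_0N}.
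\]
Choose $c_0$ to be an absolute constant small enough that Lemma~\ref{lem:tv}(b) applies after whitening $Z$. The laws of $Z+u(Z)$ and $Z$ are then within $C\varepsilon$. By \eqref{eq:compare}, the conditional probability that $g_+(\mu_Y+Z)=Y$ is at most
\[
\E H(Z+u(Z),I)+C\varepsilon\le\E H(Z,I)+C\varepsilon=A(g_{\hat\Omega},\Sigma_0)+C\varepsilon.
\]
Averaging over the training sample and using \eqref{eq:insample} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Take $\sigma=1$ and $\Omega=I+\Theta$. We may assume that $p\sqrt d/n$ is below a small absolute constant. Let $S_1$ be the covariance of the first half of the sample. Write $S_1^{-1}=\Omega^{1/2}(I+D)\Omega^{1/2}$ and $\eta=\|D\|$. By (G2),
\[
P(\eta>1/6)\le C/n,\qquad\E[\eta^4\mathbf 1\{\eta\le1/6\}]\le C(p/n)^2.
\]

Suppose $\eta\le1/6$. We have $(1-\eta)\Omega\preceq S_1^{-1}\preceq(1+\eta)\Omega$, and the $p-d$ smallest eigenvalues of $\Omega$ equal $1$. Hence $S_1^{-1}U_\perp=U_\perp\Lambda$ with $\|\Lambda-I\|\le\eta$. With $R=U_\perp^\top\Theta U_\perp$, it follows that $(1-\eta)(I+R)\preceq(1+\eta)I$. So $\|R\|\le1/2$ and $\|\Omega^{1/2}U_\perp\|\le2$. The eigenvector equation can be rewritten as
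\[
\Omega^{-1/2}\Theta U_\perp=\Omega^{-1/2}U_\perp(\Lambda-I)-D\Omega^{1/2}U_\perp,
\]
which gives $\|\Omega^{-1/2}\Theta U_\perp\|\le3\eta$.

Each spike satisfies $\theta\le\omega$ or $1/\theta\le n\omega/p$. Since $\theta=(1+1/\theta)\,\theta^2/(1+\theta)$,
\[
\Theta\preceq\omega I+(1+n\omega/p)\,\Theta\Omega^{-1}\Theta,\qquad\text{and so}\qquad\|R\|\le\omega+9\eta^2(1+n\omega/p).
\]
Therefore $\E[\|R\|^2\mathbf 1\{\eta\le1/6\}]\le C(\omega^2+p^2/n^2)$. Apply Proposition~\ref{prop:fixed} conditionally on the first half, and use $dp^2/n^2\le p\sqrt d/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:inflate} and~\ref{thm:rank} and the remark after \eqref{eq:window}. For the lower bound, take $\sigma=1$ and equal priors. Let $m=\lfloor\min(d,\log K,p/3)\rfloor$ if this integer is at least $400$, and let $m=1$ otherwise. In both cases
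\[
c\min(d,\log K)\le m\le\min(d,p/3).
\]
For $K$ means in $\R^m$, let $v(t)$ be the Bayes accuracy under noise $\N(0,tI_m)$. It is nonincreasing in $t$, since a classifier can add noise to its input.

\emph{Means that are sensitive to noise.} We first find means and $t_1<t_2$ such that
\begin{equation}\label{eq:drop}
v(t_1)-v(t_2)\ge0.1,\qquad\log(t_2/t_1)\le80/\sqrt m.
\end{equation}
If $m=1$, take the means $1,\dots,K$. Then $1-v(t)=2(1-1/K)\Phi(-1/(2\sqrt t))$, with $\Phi$ the normal distribution function, and $t_1=1/4$, $t_2=1$ work.

If $m\ge400$, we use random coding. Draw the means independently from $\N(0,I_m)$, let $\phi_t$ be the density of $\N(0,tI_m)$, and put
\[
\imath=\log\frac{\phi_t(X-\mu_Y)}{\phi_{1+t}(X)}=\mathcal I(t)+\frac{|X|^2}{2(1+t)}-\frac{|Z|^2}{2t},\qquad\mathcal I(t)=\frac m2\log\Big(1+\frac1t\Big).
\]
This variable has mean $\mathcal I(t)$ and variance at most $2m$. For $s>0$, the bounds of \citet{shannon} and \citet{vh} read
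\[
P(\imath>\log K+s)-e^{-s}\le\E\,v(t)\le P(\imath>\log K-s)+e^{-s}.
\]
For the first, each wrong mean has a likelihood ratio of expectation one, so one of these ratios exceeds $Ke^s$ with probability at most $e^{-s}$. For the second, the probability of a correct decision with $\imath\le\log K-s$ is at most $e^{-s}\int\phi_{1+t}=e^{-s}$.

Take $s=5\sqrt m$, and define $t_1,t_2$ by $\mathcal I(t_1)=\log K+10\sqrt m$ and $\mathcal I(t_2)=\log K-10\sqrt m$. Chebyshev's inequality gives $\E\,v(t_1)\ge0.9$ and $\E\,v(t_2)\le0.1$, so some choice of means has $v(t_1)-v(t_2)\ge0.8$. Since $\mathcal I(t_2)\ge m/2$, we have $t_2\le1$. Thus $-t\,\mathcal I'(t)\ge m/4$ on $[t_1,t_2]$, and \eqref{eq:drop} follows.

Given $0<\eta\le1$, split $[t_1,t_2]$ into at most $1+C/(\eta\sqrt m)$ intervals whose endpoints have ratio at most $1+\eta$. Pick the one on which $v$ drops most, and rescale the means so that its left endpoint is $1/2$. Then
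\begin{equation}\label{eq:sensitive}
v\big(\tfrac12\big)-v\big(\tfrac{1+\eta}2\big)\ge c\min(1,\eta\sqrt m).
\end{equation}

\emph{A prior on the covariance.} Place these means in the first $m$ coordinates of $\R^p$, and write $z=(a,b)\in\R^m\times\R^{p-m}$. For $B\in\R^{m\times(p-m)}$, define
\[
z^\top\Sigma_B^{-1}z=|z|^2+|a-2Bb|^2=2|a-Bb|^2+|b|^2+2|Bb|^2.
\]
There are $m$ spikes, the eigenvalues of $I+4BB^\top$. All are at least $1$, so $\Sigma_B\in\mathcal S_d^\circ$. Under $\Sigma_B$, we have $b\sim\N(0,(I+2B^\top B)^{-1})$ and $a\mid b\sim\N(Bb,I/2)$. The Bayes accuracy is therefore $v(1/2)$ for every $B$.

Give $B$ the proper prior with density proportional to
\[
e^{-\|B\|_F^2/2}\det(I+2B^\top B)^{-(n+1)/2}.
\]
Condition on the training sample and on the observed block $b$ of the test point. The determinant in the prior cancels those in the likelihood. The posterior density is proportional to
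\[
\exp\Big(-\tfrac12\|B\|_F^2-\tfrac12\sum_{i\le n}|a_i-2Bb_i|^2-|Bb|^2\Big).
\]
So the rows of $B$ are independent Gaussian vectors with common precision $\Lambda=I+4\sum_ib_ib_i^\top+2bb^\top$. The test noise $a$ is then Gaussian, with a known mean and covariance $(\frac12+b^\top\Lambda^{-1}b)I_m$, and it is independent of the test label. Every classifier thus has average excess risk at least
\[
v(\tfrac12)-\E\,v\big(\tfrac12+b^\top\Lambda^{-1}b\big).
\]

Given $B$, the covariance of $b$ and of each $b_i$ is at most $I$. It equals $I$ on $\ker B$, which has dimension at least $p/3$. By (G2) and the lower tail of the chi-squared law, with probability at least $1/2$ we have both $|b|^2\ge cp$ and $\|\Lambda\|\le C(n+p)$. On this event $b^\top\Lambda^{-1}b\ge\eta/2$, where $\eta=cp/(n+p)$. Using \eqref{eq:sensitive} with this $\eta$, the average excess risk is at least $c\min\{1,p\sqrt m/(n+p)\}\ge c\Delta_n$.
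\end{proof}

\subsection{Proof of Theorem~\ref{thm:ldago}}

\begin{proof}
Take $\sigma=1$, and choose coordinates in which $\Theta$ is diagonal with its spikes first. By the central limit theorem, $\sqrt n(I-\Sigma_0^{-1/2}S\Sigma_0^{-1/2})$ converges in distribution to a symmetric matrix $G$ whose entries on and above the diagonal are independent centered Gaussians. Let $G_d$ be $G$ with the entries $i,j>d$ set to zero. For an estimator $\hat\Omega$, write $E_n(\hat\Omega)=\sqrt n(\Sigma_0^{1/2}\hat\Omega\Sigma_0^{1/2}-I)$. The delta method shows that $E_n(S^{-1})$ and $E_n(\Oinf)$ converge to $G$.

Let $\psi$ be a smooth function equal to $1/\lambda$ near the $d$ smallest eigenvalues of $\Sigma_0$, and equal to $1$ near $\lambda=1$. By \eqref{eq:mle}, $\Onll=\psi(S)$ with probability tending to one. The derivative of a matrix function at a diagonal matrix multiplies entry $(i,j)$ by the divided difference of the function at the $i$th and $j$th eigenvalues \citep[Section~V.3]{bhatia}. The divided differences of $\psi$ vanish for $i,j>d$, and otherwise agree with those of $1/\lambda$. Hence $E_n(\Onll)$ converges to $G_d$.

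Let $\tilde\Omega$ be the estimator \eqref{eq:refit} computed from all $n$ residuals, with $U$ spanning the range of $\Theta$, so that $R=0$. In whitened coordinates,
\[
\tilde\Omega=\begin{pmatrix}(n+1)W^{-1}+\hat\beta^\top\hat\beta&-\hat\beta^\top\\-\hat\beta&I\end{pmatrix},
\]
and so $E_n(\tilde\Omega)$ also converges to $G_d$.

Apply Lemma~\ref{lem:local} in whitened coordinates with $s=n^{-1/2}$, together with the extended continuous mapping theorem. It follows that $n\Ex(\Onll)$ and $n\Ex(\tilde\Omega)$ converge in distribution to $Q(G_d)$, and that $n\Ex(\Oinf)$ converges to $Q(G)$. By Fatou's lemma, Proposition~\ref{prop:fixed} and Theorem~\ref{thm:inflate},
\[
\E\,Q(G_d)\le Cp\sqrt d,\qquad\E\,Q(G)\le Cp\sqrt{\log K}.
\]
Finally, $G_d$ and $G-G_d$ are independent and centered, and $Q$ is a nonnegative quadratic form. So $\E\,Q(G_d)\le\E\,Q(G)$, which completes the proof.
\end{proof}

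\end{document}
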